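# Minmax Learning from Interval Targets with Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression when each label is only known to lie in an interval. The best worst-case guarantee belongs to the *minmax* hypothesis, which minimizes the largest loss against all hypotheses that fit the intervals. Fitting the intervals achieves this guarantee up to a factor of two, but the minmax problem itself has a non-convex inner maximization. We analyze its complexity for linear hypotheses and $d$-dimensional Gaussian features, with no model for how the intervals are generated.

First, for every fixed $\epsilon>0$, we solve the problem within a factor $1+\epsilon$ in quasi-polynomial time. The time is polynomial if we also allow an additive error of $\epsilon$ times the median interval width. Second, we prove a matching statistical query lower bound for every ratio below two. Both bounds have the form $d^{\Theta(\kappa^*)}$, for an explicit $\kappa^*$ that measures how much the hypothesis class shrinks the intervals.

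## 1 Introduction

Many regression tasks come without exact labels. An annotator may give a range, a sensor may report a bracket, and a market may show only a bid and an ask. Such data need not identify the target function, even with unlimited samples. The learner is left with a set of hypotheses that explain the intervals equally well, and has to commit to one prediction.

Pukdee, Ke and Gupta (2025) compare two ways of doing so. The *projection* method returns any hypothesis that fits the intervals. The *minmax* method returns the hypothesis whose worst loss against all fitting hypotheses is smallest. They show that this worst loss bounds the true error. To optimize it, they propose gradient descent ascent and ensembles of pseudo-labels, neither with an approximation guarantee.

Any fitting hypothesis is within a factor of two of the minmax value. The question is therefore whether an efficient learner can do better than an arbitrary fit, and how close to optimal it can get.

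### 1.1 Summary of contributions

We consider $m$-Lipschitz linear hypotheses on Gaussian features. A hypothesis fits if its expected projection loss is at most $\eta$. Let $R$ be the minmax value, measured as a distance between weight vectors, and let $W$ be the median interval width. Define

$$\kappa^*=1+\min\Big\{\Big(\frac WR\Big)^2,\ \ln\frac{2R}{\eta}\Big\}.\tag{1}$$

- First, we solve the minmax problem within a factor $1+\epsilon$ in time $d^{O(\kappa^*/\epsilon^9)}\operatorname{poly}(m/\eta)$ (Theorem 5.1). The intervals may be random and may depend on the features adversarially. For fixed $\epsilon$, this is always quasi-polynomial. It also gives a polynomial-time scheme with an extra additive error $\epsilon W$ (Corollary 5.2).
- Second, we show that statistical query algorithms need complexity $d^{\Omega(\kappa^*)}$ to achieve any fixed ratio below two (Theorem 5.3). Each term in (1) is necessary. Thus ratio two is easy, while all fixed ratios in $(1,2)$ have the same exponent up to a constant factor.
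- The algorithm rests on a dichotomy (Section 3). Consider the direction from a current guess to a worst-case hypothesis. Either the gradient of a smoothed indicator function reveals a correlated direction, or a *random* direction fits the intervals almost as well.

### 1.2 Related work

Regression with interval targets was studied by Cheng et al. (2023) and Pukdee et al. (2025), and in econometrics by Manski and Tamer (2002). In set-membership estimation the minmax hypothesis is called the Chebyshev center, and the factor-two guarantee is classical (Milanese and Vicino, 1991). Known algorithms include semidefinite relaxations (Eldar et al., 2008) and asymptotically convergent hierarchies (Tang et al., 2023).

For worst-case inputs, computing the center of an intersection of balls is NP-hard (Xia et al., 2019). So is approximating the largest norm in a polytope within any constant (Brieden, 2002). Kasperski and Zieliński (2026) prove related hardness results for minmax regret with interval costs. We know of no earlier subexponential algorithm with ratio below two in our setting.

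Our techniques are closest to work on learning halfspaces. Diakonikolas et al. (2021) replace a direction that is invisible to low-degree moments by an independent Gaussian. Their exponent is polynomial in the inverse accuracy, which here would be $R/\eta$. Diakonikolas et al. (2022) and Diakonikolas, Ren and Zarifis (2024) turn one-sided conditions into moment certificates and take guessed steps toward the target. The latter paper obtains a factor $d^{O(\log(1/\alpha))}$ for halfspaces of bias $\alpha$, with a matching lower bound, but also a much larger dimension-free factor when $\alpha$ is small.

We borrow the ideas of replacement and of guessed steps. What is new is a multiplicative form of replacement, and a way of finding directions whose cost is proportional to the progress made. Gradients of smoothed functions were used to find relevant directions by De et al. (2019), and our Hermite estimation follows Klivans et al. (2008). The outer loop is due to Bădoiu and Clarkson (2003). The lower bound uses the hidden-direction method of Diakonikolas, Kane and Stewart (2017) and the correlation argument of Feldman et al. (2017).

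### 1.3 Preliminaries and notation

The feature vector is $X\sim\gamma=N(0,I_d)$, with $d\ge2$. The label $Y$ is hidden. We observe independent copies of $(X,L,U)$ with $L\le Y\le U$, where $L=-\infty$ and $U=\infty$ are allowed. We identify $w\in\mathbb R^d$ with the function $x\mapsto\langle w,x\rangle$ and set

$$\mathcal F=\{w:\|w\|\le m\},\qquad \operatorname{err}(w)=\mathbb E|\langle w,X\rangle-Y|,\qquad \mathrm{OPT}=\min_{w\in\mathcal F}\operatorname{err}(w).$$

The projection loss is $\pi(t,L,U)=(L-t)_++(t-U)_+$. Its expectation $\Pi(w)=\mathbb E\,\pi(\langle w,X\rangle,L,U)$ is convex and 1-Lipschitz. The fitting hypotheses are

$$\widetilde{\mathcal F}_\eta=\{w\in\mathcal F:\Pi(w)\le\eta\}.$$

We fix $0<\eta\le m$, and let $W\in[0,\infty]$ be the least number with $\Pr(U-L\le W)\ge1/2$.

**Assumption 1.** We have $\mathbb E\,\pi(0,L,U)^2\le m^2$, and some $w^\circ$ satisfies $\|w^\circ\|\le m/2$ and $\Pi(w^\circ)\le\eta/2$.

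This holds for every $\eta$ in the realizable case $Y=\langle w^*,X\rangle$ with $\|w^*\|\le m/2$. We assume it throughout.

We replace each example by $(-X,-U,-L)$ with probability $1/2$. This preserves $\Pi$, $W$ and the law of $X$, and it gives

$$\Pi(w)=2\,\mathbb E(\langle w,X\rangle-U)_+.\tag{2}$$

We write $Z\sim N(0,1)$, $G\sim\gamma$, and $\omega$ for a uniform unit vector, all independent of the data. The distribution function of $Z$ is $\Phi$, and $\bar\Phi=1-\Phi$. Running times count real arithmetic operations and random draws, and so also bound the sample size. We use the following standard facts (O'Donnell, 2014; Ledoux and Talagrand, 1991).

- **(F1)** The normalized Hermite polynomials $H_\nu$ are an orthonormal basis of $L^2(\gamma)$, and $\|\nabla\sum a_\nu H_\nu\|_2^2=\sum|\nu|a_\nu^2$. The map $f\mapsto\mathbb Ef(\rho\,\cdot+\sqrt{1-\rho^2}\,G)$ multiplies $H_\nu$ by $\rho^{|\nu|}$. A polynomial $p$ of degree at most $k$ satisfies $\|p\|_4\le3^{k/2}\|p\|_2$.
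- **(F2)** For $\mu=\mathbb E\|X\|$ we have $\mu^2\ge d-1$ and $\Pr(\|X\|>\mu+t)\le e^{-t^2/2}$ for $t\ge0$. For a unit vector $u$ and $0<t\le1$, we have $\Pr(|\langle\omega,u\rangle|>t)\le2e^{-dt^2/2}$ and $\Pr(\|\omega-u\|\le t)\ge(t/3)^d$.

## 2 Learning from intervals using projection and minmax objectives

Since $\mathbb E|\langle g-w,X\rangle|=\sqrt{2/\pi}\,\|g-w\|$, the minmax objective is a constant multiple of

$$\operatorname{far}(g)=\max_{w\in\widetilde{\mathcal F}_\eta}\|g-w\|.$$

We write $R=R_\eta=\min_g\operatorname{far}(g)$. The minimum is attained in $\widetilde{\mathcal F}_\eta$, because projecting $g$ onto this convex set increases none of the distances. The set contains a ball of radius $\eta/2$ around $w^\circ$, so $\eta/2\le R\le m$.

The next proposition explains why $R$ is the right benchmark. Its first part follows Pukdee et al.

**Proposition 2.1.**

(a) If $\mathrm{OPT}\le\eta$, then $\operatorname{err}(g)\le\mathrm{OPT}+\sqrt{2/\pi}\operatorname{far}(g)$ for every $g$.

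(b) If $\widetilde{\mathcal F}_0\ne\emptyset$, then $R_\eta\to R_0$ as $\eta\to0$. At any sample size, every learner with output in $\mathcal F$ has expected error at least $\sqrt{2/\pi}\,R_0$ for some realizable labeling consistent with the intervals.

*Proof.* (a) Since $\Pi\le\operatorname{err}$, the best hypothesis lies in $\widetilde{\mathcal F}_\eta$. Apply the triangle inequality.

(b) The compact sets $\widetilde{\mathcal F}_\eta$ decrease to $\widetilde{\mathcal F}_0$, which gives the limit. Every $w\in\widetilde{\mathcal F}_0$ is a possible target for the same law of observations. The output $g$ satisfies $\mathbb E\|g-w\|\ge\|\mathbb Eg-w\|$, which is at least $R_0$ for some such $w$. ∎

In Sections 2–4 and Appendix B, $\epsilon$ is smaller than a suitable absolute constant, and $O(\cdot)$ hides absolute constants. Let $\widehat\Pi$ be the empirical projection loss, and put

$$\widehat{\mathcal F}=\{w\in\mathcal F:\widehat\Pi(w)\le(1-\epsilon)\eta\}.$$

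**Proposition 2.2.** With $O(dm^2/(\epsilon\eta)^2)$ examples, the following holds with probability at least $0.995$. We have $w^\circ\in\widehat{\mathcal F}\subseteq\widetilde{\mathcal F}_\eta$. Moreover, if $a\ge0$, $\|w\|\le(1+a)m$ and $\Pi(w)\le(1+a)\eta$, then

$$\operatorname{dist}(w,\widehat{\mathcal F})\le(2a+4\epsilon)\|w-w^\circ\|.$$

The proof is in Appendix B.1. We condition on this event from now on. Every $g\in\widehat{\mathcal F}$ has $\operatorname{far}(g)\le2R$, so convex programming achieves ratio two in polynomial time.

## 3 Properties of a worst-case hypothesis

Fix $\kappa\ge\kappa^*$ and put $k=\lceil C_0\kappa/\epsilon^2\rceil$, where $C_0$ is a large absolute constant.

Suppose we hold a guess $w$ and are looking for a fitting hypothesis $\bar w=w+ru$, where $u$ is an unknown unit vector. Consider the observable events

$$A(w,\tau)=\{U-\langle w,X\rangle\le\tau\}.$$

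On $A(w,\tau)$, the hypothesis $\bar w$ leaves the interval whenever $\langle u,X\rangle>\tau/r$. A move along $u$ can therefore fit better than a random move only if, on some of these events, $\langle u,X\rangle$ has a lighter tail than a Gaussian. We now make this precise.

**Definition 3.1 (Light event).** Let $q(s)=\bar\Phi\big(s+3\epsilon(1+|s|)\big)$. An event $A$ is *light along $u$ at level $s$* if

$$|s|\le\sqrt k,\qquad \Pr(A)\ge e^{-k},\qquad \Pr(\langle u,X\rangle>s\mid A)\le q(s).$$

It is *light along $u$* if this holds at some level.

### 3.1 Effect of a light event

A light tail forces the log-density to slope downward along $u$. We prove this with Stein's equation.

**Lemma 3.2.** Let $h$ be smooth, positive and bounded, with bounded gradient. Let $\tilde X$ have density proportional to $h$ with respect to $\gamma$, and put $b=\nabla h/h$. For every unit vector $u$ and all $s,\theta\in\mathbb R$,

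$$\mathbb E\big(-\langle u,b(\tilde X)\rangle-\theta\big)_+\ \ge\ \bar\Phi(s+\theta)-\Pr(\langle u,\tilde X\rangle>s).$$

*Proof.* Put $c=s+\theta$ and $\psi_0(x)=\Phi(\min(x,c))\,\bar\Phi(\max(x,c))/\Phi'(x)$. This function is Lipschitz and takes values in $[0,1]$. For $x\ne c$ it satisfies

$$\psi_0'(x)-x\psi_0(x)=\bar\Phi(c)-1[x>c]$$

(Chen et al., 2011, Lemmas 2.2 and 2.3). Let $\psi(t)=\psi_0(t+\theta)$ and $T=\langle u,\tilde X\rangle$. Gaussian integration by parts in direction $u$, applied to $\psi(\langle u,y\rangle)h(y)$, gives

$$\mathbb E\big[\psi'(T)-T\psi(T)+\psi(T)\langle u,b(\tilde X)\rangle\big]=0.$$

Hence

$$\bar\Phi(s+\theta)-\Pr(T>s)=\mathbb E\big[\psi'(T)-(T+\theta)\psi(T)\big]=\mathbb E\big[\psi(T)\big(-\langle u,b(\tilde X)\rangle-\theta\big)\big].$$

The claim follows from $0\le\psi\le1$. ∎

We apply the lemma to a smoothed indicator of $A$, which can be learned from Hermite moments. Set

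$$\sigma=\epsilon^2,\qquad \rho=\sqrt{1-\sigma^2},\qquad D=\lceil40k/\sigma^2\rceil,\qquad n=\lceil2(D+1)(d+1)^De^{16k}\rceil.$$

**Procedure Direction$(A)$.**

1. For $|\nu|\le D$, let $\hat c_\nu$ be the average of $H_\nu(X)1_A$ over $n$ fresh examples. Put $\hat h=\sum_{|\nu|\le D}\rho^{|\nu|}\hat c_\nu H_\nu$.
2. Draw up to $\lceil e^k\rceil$ points $y\sim\gamma$. Accept each with probability $\hat h(y)$, clipped to $[0,1]$.
3. At the first accepted point, return $v=-\nabla\hat h(y)/\|\nabla\hat h(y)\|$.

Here and below, a direction that is undefined is replaced by $0$.

**Theorem 3.3.** Direction$(A)$ runs in time $d^{O(k/\epsilon^4)}$. Suppose $A$ is light along $u$ at level $s$, and put $z=1+|s|$. Then

$$\Pr\Big(\langle u,v\rangle\ge\frac{\epsilon^3z}{10\sqrt k}\Big)\ \ge\ \tfrac14k^{-4}e^{-2z^2}.$$

The proof is in Appendix B.2. Neither the correlation nor the probability depends on $d$. A deviation far out in the tail is found less often, but it gives a proportionally larger correlation. This balance is what keeps our final exponent linear in $k$.

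### 3.2 Effect of having no light event

For a scale $M>0$, define the grid $\mathcal G_M=\{jM/k^3: j\in\mathbb Z,\ |j|\le k^4\}$.

**Theorem 3.4.** Let $d\ge4k/\epsilon^2$ and $R\le M\le2R$. Let $\bar w=w+ru\in\widetilde{\mathcal F}_\eta$, with $\|u\|=1$ and $\epsilon R\le r\le2R$. Suppose that no event $A(w,\tau)$ with $\tau\in\mathcal G_M$ is light along $u$. Then, for all $0\le\lambda\le(1-9\epsilon)r$,

$$\mathbb E_\omega\,\Pi(w+\lambda\omega)\le(1+O(\epsilon))\,\eta.$$

The proof is in Appendix B.3. The error is multiplicative in $\eta$, even when $\eta$ is much smaller than $r$.

## 4 Learning from intervals using worst-case pseudo-labels

The two theorems suggest a search for the inner maximum. We walk toward $\bar w$ while a useful direction exists, and then jump in a random direction.

**Procedure Walk$(g)$.** Choose $M$ uniformly among the numbers $2^i\eta/2\le2m$ with integer $i\ge0$. Set $w=g$, and repeat the following $\lceil k/\epsilon^7\rceil+1$ times.

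1. Draw $\omega$ and a uniform $\lambda\in\mathcal G_M$. Record the Euclidean projection of $w+\lambda\omega$ onto $\widehat{\mathcal F}$.
2. Draw independent uniform $\tau,\lambda'\in\mathcal G_M$. Choose $v$ uniformly among
$$\frac{w-g}{\|w-g\|},\qquad-\frac{w}{\|w\|},\qquad\text{Direction}(A(w,\tau)),$$
and replace $w$ by $w+\lambda'v$.

**Proposition 4.1.** Let $g\in\widehat{\mathcal F}$. With probability at least $p_0=d^{-O(k/\epsilon^7)}/\ln(4m/\eta)$, Walk$(g)$ records a point at distance at least $\operatorname{far}(g)-O(\epsilon R)$ from $g$.

The proof is in Appendix B.4.

Our learner averages pseudo-labels. The ensembles of Pukdee et al. train their members separately. Here each new pseudo-label is chosen against the current average.

**The learner.** Let $N=\lceil\epsilon^{-2}\rceil$ and take any $w_1\in\widehat{\mathcal F}$. For $t=1,\dots,N-1$:

1. Put $g_t=(w_1+\dots+w_t)/t$.
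2. Run Walk$(g_t)$ independently $\lceil\ln(200N)/p_0\rceil$ times. Let $w_{t+1}$ be the recorded point farthest from $g_t$.

For the $t$ that minimizes $\|w_{t+1}-g_t\|$, output $\hat g=g_t$ and $\hat R=\|w_{t+1}-g_t\|$.

## 5 Main results

**Theorem 5.1 (Approximation scheme).** There is an algorithm that takes $m$, $\eta$, $\epsilon\in(0,1)$ and $\kappa\ge1$, and runs in time

$$d^{O(\kappa/\epsilon^9)}\operatorname{poly}(m/\eta).$$

Under Assumption 1, with probability at least $0.99$ its output satisfies $\hat g\in\widetilde{\mathcal F}_\eta$ and, if $\kappa\ge\kappa^*$,

$$\operatorname{far}(\hat g)\le(1+\epsilon)R,\qquad|\hat R-R|\le\epsilon R.$$

*Proof.* All the points $w_t$ and $g_t$ lie in the convex set $\widehat{\mathcal F}\subseteq\widetilde{\mathcal F}_\eta$. Suppose $\kappa\ge\kappa^*$. By Propositions 2.2 and 4.1, with probability at least $0.99$,

$$\|w_{t+1}-g_t\|\ge\operatorname{far}(g_t)-O(\epsilon R)\quad\text{for all }t.$$

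In particular, $R\le\operatorname{far}(\hat g)\le\hat R+O(\epsilon R)$.

Let $g_N$ be the mean of $w_1,\dots,w_N$. The mean minimizes the sum of squared distances, and all $w_i$ lie in a ball of radius $R$. The update formula for the variance therefore gives

$$\sum_{t=1}^{N-1}\frac t{t+1}\|w_{t+1}-g_t\|^2=\sum_{i=1}^N\|w_i-g_N\|^2\le NR^2.$$

The weights on the left sum to at least $N-2\sqrt N\ge(1-2\epsilon)N$. Hence $\hat R^2\le R^2/(1-2\epsilon)$.

Running the learner with a small constant multiple of $\epsilon$ gives the stated accuracy. The running time follows from Theorem 3.3 and Proposition 4.1, since $k=O(\kappa/\epsilon^2)$. ∎

The following consequences require no knowledge of $R$ or $W$.

**Corollary 5.2 (Error bounds).** Under Assumption 1, each of the following can be achieved with probability at least $0.99$.

(a) $\operatorname{far}(\hat g)\le(1+\epsilon)R$, in time $d^{O(\ln(2m/\eta)/\epsilon^9)}$.

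(b) $\operatorname{far}(\hat g)\le(1+\epsilon)R+\epsilon W$, in time $d^{O(1/\epsilon^{11})}\operatorname{poly}(m/\eta)$.

If $\mathrm{OPT}\le\eta$, then in both cases $\operatorname{err}(\hat g)\le\mathrm{OPT}+\sqrt{2/\pi}\operatorname{far}(\hat g)$.

*Proof.* For (a), take $\kappa=1+\ln(2m/\eta)$. For (b), take $\kappa=1+\epsilon^{-2}$. If $R\ge\epsilon W$, then $\kappa\ge\kappa^*$. Otherwise $\operatorname{far}(\hat g)\le2R\le R+\epsilon W$. The last claim is Proposition 2.1. ∎

**Interpretation.** The error bound has leading constant $1+\epsilon$ on a quantity that converges, as $\eta\to0$, to the irreducible error of Proposition 2.1. The learner also estimates this quantity from the intervals alone.

The result applies to other losses too. Let $\ell(t)$ be convex and 1-Lipschitz with infimum zero, and let $\ell'$ be its right derivative. Draw $L$ and $U$ with $\Pr(U\le t)=(\ell'(t))_+$ and $\Pr(L>t)=(-\ell'(t))_+$. Then $L\le U$ and $\mathbb E\,\pi(t,L,U)=\ell(t)$. Under Assumption 1, Theorem 5.1 therefore also finds the center of the set of linear models with hinge, logistic or quantile risk at most $\eta$, for arbitrary labels.

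We now turn to the lower bound. A *statistical query* algorithm (Kearns, 1998) accesses the data by choosing functions of $(X,L,U)$ with values in $[-1,1]$. It receives their expectations up to an adversarial error, whose allowed size is called the tolerance.

**Theorem 5.3 (Lower bound).** For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let $k$ be an integer, and suppose

$$C\le k\le d^{1/4},\qquad W\ge C\sqrt k,\qquad\eta\le e^{-Ck}.$$

There is a family of realizable instances satisfying Assumption 1, with $m=2$, median width $W$ and $1/2\le R\le1$, for which the following holds. Suppose a statistical query algorithm outputs, on each instance and with probability at least $2/3$, a vector $g$ with

$$\|g-w^*\|\le(2-\epsilon)R.$$

Then it makes more than $e^{\sqrt d/8}$ queries or uses a tolerance below $3d^{-k/8}$.

The proof is in Appendix C.

**Interpretation.**

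(a) Since $\|g-w^*\|\le\operatorname{far}(g)$, the bound applies to any approximation of the minmax objective with ratio $2-\epsilon$. It even applies to the easier task of being that close to the true target.

(b) Up to $d^{1/4}$, we can take $k$ proportional to $\min\{W^2,\ln(1/\eta)\}$, and hence to $\kappa^*$. So the exponent of Theorem 5.1 is matched in both regimes of (1).

(c) The ratio $W/R$ measures how much the hypothesis class shrinks the intervals. This effect is the source of the statistical gains in Pukdee et al. Our results show that it also sets the computational cost of using the intervals optimally.

## 6 Conclusion

For linear hypotheses with Gaussian features, the non-convex minmax objective can be solved within any fixed factor above one in quasi-polynomial time. A small additive error brings this down to polynomial time. Our lower bound shows that, for statistical query algorithms, beating the projection method by any constant already requires the same order of exponent. Natural next steps are other feature distributions and nonlinear hypothesis classes.

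## A Limitations

Our results concern linear hypotheses and Gaussian features, and both halves of the dichotomy use Gaussianity. We have not optimized the dependence on $\epsilon$, and the algorithm is not practical as stated. The upper and lower bounds match only for fixed $\epsilon$. The lower bound is for statistical query algorithms and does not cover all algorithms.

## B Proofs for the algorithm

### B.1 Proof of Proposition 2.2

Let $n_0$ be the sample size. The loss $\pi$ is 1-Lipschitz in its first argument, so symmetrization and the contraction inequality give

$$\mathbb E\sup_{w\in\mathcal F}\big|(\widehat\Pi(w)-\widehat\Pi(0))-(\Pi(w)-\Pi(0))\big|\le4m\sqrt{d/n_0}.$$

Assumption 1 gives $\mathbb E|\widehat\Pi(0)-\Pi(0)|\le m/\sqrt{n_0}$. By Markov's inequality, with probability at least $0.995$ we have $|\widehat\Pi-\Pi|\le\epsilon\eta$ on $\mathcal F$. Then

$$\widetilde{\mathcal F}_{(1-2\epsilon)\eta}\subseteq\widehat{\mathcal F}\subseteq\widetilde{\mathcal F}_\eta.$$

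Put $t=2a+4\epsilon$. If $t\ge1$, the distance bound follows from $w^\circ\in\widehat{\mathcal F}$. Otherwise $(1-t)(1+a)+t/2\le1-2\epsilon$, so convexity gives $(1-t)w+tw^\circ\in\widetilde{\mathcal F}_{(1-2\epsilon)\eta}$. ∎

The set $\widehat{\mathcal F}$ contains a ball of radius $\eta/4$. Convex programming therefore finds, in polynomial time, a point of $\widehat{\mathcal F}$ within $\epsilon\eta$ of any required projection. This error is $O(\epsilon R)$ and is absorbed below.

### B.2 Proof of Theorem 3.3

There are at most $(d+1)^D$ coefficients, which gives the running time. Define

$$\alpha=\Pr(A),\qquad f(x)=\Pr(A\mid X=x),\qquad h(y)=\mathbb Ef(\rho y+\sigma G),\qquad b=\nabla h/h.$$

Then $h$ is smooth with bounded gradient, and $0<h\le1$. Let $\tilde X=\rho X+\sigma G$, with $X$ drawn conditionally on $A$. Without the conditioning, the pair $(X,\rho X+\sigma G)$ is exchangeable. Hence $\tilde X$ has density $h/\alpha$ with respect to $\gamma$. Put $\theta=\epsilon z$, and note that $z^2\le2k$.

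**Step 1: The vector $b$ is short.** Differentiating the Gaussian kernel gives $b(y)=(\rho/\sigma)\,\mathbb E_Q[G]$. Here $Q$ is the law with density $f(\rho y+\sigma\,\cdot)/h(y)\le1/h(y)$ with respect to $\gamma$. For $a=\mathbb E_Q[G]$, Jensen's inequality gives

$$e^{\|a\|^2}\le\mathbb E_Qe^{\langle a,G\rangle}\le e^{\|a\|^2/2}/h(y).$$

So $\|b(y)\|^2\le2\sigma^{-2}\ln(1/h(y))$. Also $\mathbb E[1/h(\tilde X)]=1/\alpha\le e^k$. Jensen's and Markov's inequalities now give

$$\mathbb E\|b(\tilde X)\|^2\le\frac{2k}{\sigma^2},\qquad\Pr\Big(\|b(\tilde X)\|>\frac{4\sqrt k}\sigma\Big)\le e^{-7k}.\tag{3}$$

**Step 2: The vector $-b$ is correlated with $u$.** If $\langle u,X\rangle\le s$, then $\rho\langle u,X\rangle\le s+\sigma^2|s|\le s+\theta/2$. Since $A$ is light,

$$\Pr(\langle u,\tilde X\rangle>s+\theta)\le\bar\Phi(s+3\theta)+\bar\Phi\Big(\frac\theta{2\sigma}\Big)\le\bar\Phi(s+3\theta)+e^{-z^2/(8\epsilon^2)}.$$

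Apply Lemma 3.2 at level $s+\theta$. Using $|s|+3\theta\le\sqrt2\,z$, we get

$$\mathbb E\big(-\langle u,b(\tilde X)\rangle-\theta\big)_+\ge\bar\Phi(s+2\theta)-\bar\Phi(s+3\theta)-e^{-z^2/(8\epsilon^2)}\ge\frac{\theta e^{-z^2}}{\sqrt{2\pi}}-e^{-z^2/(8\epsilon^2)}\ge\frac\epsilon4e^{-z^2}.$$

By Cauchy–Schwarz, (3) and $k\ge C_0/\epsilon^2$,

$$\Pr\big(-\langle u,b(\tilde X)\rangle>\theta\big)\ge\frac{\epsilon^6e^{-2z^2}}{32k}\ge p:=k^{-4}e^{-2z^2}.\tag{4}$$

Note that $p\ge e^{-5k}$.

**Step 3: The estimate is accurate.** Each $\hat c_\nu$ is an unbiased estimate of a Hermite coefficient of $f$, with variance at most $1/n$. Since $\|f\|_2\le1$, (F1) gives

$$\mathbb E\big[\|\hat h-h\|_2^2+\|\nabla\hat h-\nabla h\|_2^2\big]\le\frac{(D+1)(d+1)^D}n+\sup_{j>D}(1+j)\rho^{2j}\le e^{-16k}.\tag{5}$$

For the last step, $(1+j)\rho^{2j}\le4\sigma^{-2}e^{-j\sigma^2/2}\le4k^2e^{-20k}$ when $j>D$.

Take $\tilde X$ independent of $\hat h$, and put $\hat b=\nabla\hat h/h$. Then

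$$\mathbb E\|\hat b(\tilde X)-b(\tilde X)\|=\alpha^{-1}\,\mathbb E\|\nabla\hat h-\nabla h\|_{L^1(\gamma)}\le e^{-7k}.$$

So $\|\hat b-b\|\le\theta/2$ at $\tilde X$, except with probability $e^{-6k}$. Combine this with (3) and (4). With probability at least $p-2e^{-6k}$, at $\tilde X$ we have

$$-\langle u,\hat b\rangle\ge\theta/2,\qquad\|\hat b\|\le5\sqrt k/\sigma.$$

In that case, the inner product of $u$ with $-\nabla\hat h/\|\nabla\hat h\|$ is at least $\theta\sigma/(10\sqrt k)=\epsilon^3z/(10\sqrt k)$.

**Step 4: Sampling.** Suppose the procedure accepted with probability $h(y)$. It would then accept some point with probability at least $1/2$, since $\alpha\ge e^{-k}$. That point would have the law of $\tilde X$ and be independent of $\hat h$.

By (5), the actual procedure can be coupled with this one so that they differ with probability at most $\lceil e^k\rceil e^{-8k}$. The success probability is therefore at least

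$$\tfrac12(p-2e^{-6k})-2e^{-7k}\ge p/4.\qquad∎$$

### B.3 Proof of Theorem 3.4

Put

$$S=\frac{U-\langle w,X\rangle}r,\qquad T=\langle u,X\rangle,\qquad c=1-8\epsilon.$$

By (2), $\mathbb E(T-S)_+=\Pi(\bar w)/(2r)\le\eta/(2r)$.

**Step 1: Replace $T$ by an independent Gaussian.** Let $\delta=M/(k^3r)\le\epsilon$ and $s_j=j\delta$ for $j\in\mathbb Z$. Define $e_j=e^{-k}$ if $|s_j|\le\sqrt k$, and $e_j=\bar\Phi(|s_j|)$ otherwise. We claim that

$$q(s_j)\Pr(S\le s_{j-1})\le\Pr(S\le s_{j-1},\,T>s_j)+e_j.\tag{6}$$

There are three cases.

- If $|s_j|\le\sqrt k$, then $\{S\le s_{j-1}\}=A(w,\tau)$ with $\tau=rs_{j-1}\in\mathcal G_M$. This event is not light at level $s_j$. So either its probability is below $e^{-k}$, or its conditional tail exceeds $q(s_j)$.
- If $s_j>\sqrt k$, the left side is at most $q(s_j)\le e_j$.
- If $s_j<-\sqrt k$, use $q\le1$ and $\Pr(T\le s_j)=e_j$.

This proves (6). Since $k$ is large, $\sum_j\delta e_j\le e^{-k/3}$.

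Next, for every real $s$,

$$\bar\Phi\big((s-2\delta)/c\big)\le(1+O(\epsilon))\,q(s).\tag{7}$$

For $s\ge2$, this holds because $(s-2\delta)/c\ge(s-2\epsilon)(1+8\epsilon)\ge s+3\epsilon(1+s)$. For $s<2$, we have $q(s)\ge\bar\Phi(3)$. Both arguments of $\bar\Phi$ are within $O(\epsilon)(1+|s|)$ of $s$, so the two probabilities differ by $O(\epsilon)$.

Now bound the integral below on each cell $[s_{j-2},s_{j-1}]$:

$$\mathbb E(cZ-S)_+=\int\Pr(S\le s)\,\bar\Phi(s/c)\,ds\le\sum_j\delta\,\Pr(S\le s_{j-1})\,\bar\Phi(s_{j-2}/c).$$

Also $\sum_j\delta\,1[S\le s_{j-1},T>s_j]\le(T-S)_+$, because every cell $[s_{j-1},s_j]$ counted on the left lies in $[S,T]$. Together with (6) and (7), this gives

$$\mathbb E(cZ-S)_+\le(1+O(\epsilon))\Big(\frac\eta{2r}+e^{-k/3}\Big).\tag{8}$$

**Step 2: The additive error is negligible.** We show that $\eta/r\ge e^{-k/6}$. If $\ln(2R/\eta)\le\kappa$, then $\eta/r\ge e^{-\kappa}$ and we are done.

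Otherwise (1) gives $(W/R)^2\le\kappa$, so $W/r\le\sqrt{k/C_0}$. Suppose that $\eta/r<e^{-k/6}$. We have

$$\Pr(U-L\le W)\ge\tfrac12,\qquad\Pr(L-\langle\bar w,X\rangle>r)\le\eta/r\le0.05,\qquad\Pr(T>1)\le0.16.$$

Therefore, with probability at least $1/4$,

$$S=\frac{U-L}r+\frac{L-\langle\bar w,X\rangle}r+T\le\frac Wr+2.$$

Since $c\ge1/2$, the left side of (8) is at least $\frac14\bar\Phi(2W/r+6)$. This is at least $e^{-k/12}$ when $C_0$ is large. The right side of (8) is at most $e^{-k/6}$, a contradiction.

As $e^{-k/6}\le\epsilon$, inequality (8) now yields

$$2r\,\mathbb E(cZ-S)_+\le(1+O(\epsilon))\,\eta.\tag{9}$$

**Step 3: Replace the Gaussian by a random direction.** Write $G=\|G\|\omega$, so that $\mathbb E[G\mid\omega]=\mu\omega$. By (2) and Jensen's inequality,

$$\mathbb E_\omega\Pi(w+\lambda\omega)\le2r\,\mathbb E\Big(\frac{\lambda\langle G,X\rangle}{r\mu}-S\Big)_+=2r\,\mathbb E\Big(\frac{\lambda\|X\|}{r\mu}Z-S\Big)_+.$$

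For fixed $s$, the map $a\mapsto\mathbb E(aZ-s)_+$ is nondecreasing and 1-Lipschitz on $a\ge0$. Also $(1+\epsilon)\lambda/r\le c$. The last expression is therefore at most

$$2r\,\mathbb E(cZ-S)_++2r\,\mathbb E\big(\|X\|/\mu-1-\epsilon\big)_+.$$

By (F2) and $d\ge4k/\epsilon^2$, the second term is at most $2re^{-\epsilon^2\mu^2/2}\le2re^{-k}$. By Step 2, this is $O(\epsilon\eta)$. Now apply (9). ∎

### B.4 Proof of Proposition 4.1

Let $\bar w\in\widetilde{\mathcal F}_\eta$ be farthest from $g$, so that $R\le\|\bar w-g\|\le2R$. With probability $\Omega(1/\ln(4m/\eta))$, the scale satisfies $R\le M\le2R$. We condition on this.

Call a point $w'$ *good* if

$$\operatorname{dist}(w',\widehat{\mathcal F})=O(\epsilon R)\qquad\text{and}\qquad\|w'-g\|\ge\operatorname{far}(g)-O(\epsilon R).$$

It suffices that one of the points $w+\lambda\omega$ is good. By Proposition 2.2, every point within $O(\epsilon R)$ of $\bar w$ is good. For the current point $w$ of the walk, write $\bar w=w+ru$ with $\|u\|=1$.

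Suppose first that $d<4k/\epsilon^2$. In the first iteration, with probability at least $(\epsilon/3)^d/|\mathcal G_M|\ge2^{-O(k/\epsilon^3)}$, we have $\|\omega-u\|\le\epsilon$ and $|\lambda-r|\le M/k^3$. This gives a good point. From now on let $d\ge4k/\epsilon^2$.

Call a point $w$ with $r\le2R$ *terminal* if $r\le\epsilon R$, or if all of the following hold:

1. $\langle u,w-g\rangle\le\epsilon\|w-g\|$;
2. $\langle u,-w\rangle\le\epsilon\|w\|$;
3. no event $A(w,\tau)$ with $\tau\in\mathcal G_M$ is light along $u$.

**Step 1: A terminal point yields a good point with probability $k^{-O(1)}$.** If $r\le\epsilon R$, the choice $\lambda=0$ works.

Otherwise consider a grid value $\lambda\in[(1-10\epsilon)r,(1-9\epsilon)r]$, and put $w'=w+\lambda\omega$. By Theorem 3.4 and Markov's inequality, $\Pi(w')\le(1+O(\epsilon))\eta$ with probability at least $\epsilon/2$. By (F2), except with probability $4e^{-2k}\le\epsilon/4$, we also have

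$$|\langle\omega,w\rangle|\le\epsilon\|w\|,\qquad|\langle\omega,w-g\rangle|\le\epsilon\|w-g\|.$$

Suppose all of these hold. Expanding squares and using conditions 2 and 1 gives

$$\|w'\|^2\le(1+\epsilon)(\|w\|^2+r^2)\le\frac{1+\epsilon}{1-\epsilon}\|\bar w\|^2\le(1+O(\epsilon))m^2,$$

$$\|w'-g\|^2\ge(1-\epsilon)(\|w-g\|^2+\lambda^2)\ge(1-O(\epsilon))\|\bar w-g\|^2.$$

Finally, $\|w'-w^\circ\|\le\lambda+r+2R\le6R$. Proposition 2.2 now shows that $w'$ is good.

**Step 2: A non-terminal point makes progress.** Let $w$ be non-terminal, with $\epsilon R<r\le2R$. If condition 1 or 2 fails, put $z=1$. Otherwise choose a light event $A(w,\tau)$ with $\tau\in\mathcal G_M$, at some level $s$, and put $z=1+|s|$. In both cases let

$$\beta=\frac{\epsilon^3z}{10\sqrt k}\ge k^{-2}.$$

If condition 1 or 2 fails, one of the first two directions satisfies $\langle u,v\rangle\ge\epsilon\ge\beta$. Otherwise Theorem 3.3 applies to the third direction with the chosen $\tau$.

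The grid spacing $M/k^3$ is at most $\beta r/2$, so some grid value $\lambda'$ lies in $[\beta r/2,\beta r]$. The walk draws such a $\lambda'$, together with a unit vector $v$ satisfying $\langle u,v\rangle\ge\beta$, with probability at least

$$\tfrac13\,|\mathcal G_M|^{-2}\cdot\tfrac14k^{-4}e^{-2z^2}\ge k^{-14z^2}.\tag{10}$$

The new distance $r'$ to $\bar w$ then satisfies $r'^2\le r^2-2\lambda'\beta r+\lambda'^2\le r^2(1-\beta^2/2)$. Hence

$$r'\le r\exp\Big(-\frac{\epsilon^6z^2}{400k}\Big).\tag{11}$$

**Step 3: Add up the costs.** For $r>\epsilon R$, define

$$B(r)=400k\epsilon^{-6}\ln\frac{2r}{\epsilon R}.$$

Then $B(r)\ge2k\ge z^2$. We claim that from a non-terminal point at distance $r\le2R$, the walk reaches a terminal point within $B(r)$ moves with probability at least $k^{-14B(r)}$.

We use induction on $\lceil B(r)\rceil$. The move of Step 2 has probability at least $k^{-14z^2}$ by (10). It either ends at a terminal point or, by (11), at a non-terminal point with $B(r')\le B(r)-z^2\le B(r)-1$. In both cases, a terminal point is reached within $B(r)-z^2$ further moves with probability at least $k^{-14(B(r)-z^2)}$. Multiplying the two probabilities proves the claim.

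Initially $B(r)\le400k\epsilon^{-6}\ln(4/\epsilon)\le k/\epsilon^7$, so the walk is long enough. Together with Step 1, it produces a good point with probability at least $k^{-O(k/\epsilon^7)}$. Since $k\le d$, the proposition follows. ∎

## C Proof of Theorem 5.3

Put $\zeta=\epsilon/16$, $a=4\sqrt k$ and $b=2a/\zeta$. Throughout, $C$ is sufficiently large in terms of $\epsilon$. In particular, $\zeta a\ge3$, $W\ge a+b$, and $d$ is large.

**Step 1: A selection rule that matches moments.** Let $p$ be a univariate polynomial of degree at most $k$. By (F1) and Hölder's inequality, $\|p\|_2\le3^k\|p\|_1$. By Cauchy–Schwarz,

$$\mathbb E\big[|p(Z)|\,1[|Z|>a]\big]\le3^k\sqrt2\,e^{-4k}\|p\|_1\le\tfrac15\|p\|_1.$$

Regard these polynomials as a subspace of $L^1([-a,a])$ with Gaussian weight. On this subspace, the functional $p\mapsto\mathbb E[p(Z)1[Z\notin[-a,b]]]$ has norm at most $1/4$. By the Hahn–Banach theorem, it is represented by a function $\chi$ supported on $[-a,a]$ with $|\chi|\le1/4$. Put

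$$\phi=\tfrac34\big(1_{[-a,b]}+\chi\big).$$

Then $1/2\le\phi\le1$ on $[-a,b]$, and $\phi=0$ elsewhere. Moreover, $\phi-3/4$ is orthogonal to all polynomials of degree at most $k$.

For a unit vector $v$, define an instance with $w^*=v$ and $Y=\langle v,X\rangle$. With probability $\phi(Y)$ the interval is $I=[-a,W-a]$, and otherwise it is $\mathbb R$. The interval always contains both $Y$ and $0$, so Assumption 1 holds with $m=2$. The interval $I$ has probability $3/4$, so the median width is $W$.

**Step 2: The fitting hypotheses lie near a segment.** Write $w=\lambda v+w_\perp$ with $w_\perp\perp v$. The variable $T=\langle w_\perp,X\rangle$ is independent of $Y$ and of the interval. We choose an event in each of three cases.

- If $\lambda>1+\zeta$, take $Y\in[-a,-a+1]$ and $T\le0$.
- If $\lambda<-\zeta$, take $Y\in[b-1,b]$ and $T\le0$.
- If $\|w_\perp\|>\zeta$, take $|Y|\le1$, $\lambda Y\le0$ and $T\le-a-1$.

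On each event, $\langle w,X\rangle\le-a-1$. Each occurs together with the interval $I$ with probability at least $e^{-O(k/\zeta^2)}>\eta$. So $\Pi(w)>\eta$ in all three cases.

It follows that $\widetilde{\mathcal F}_\eta$ lies within distance $1/2+2\zeta$ of $v/2$. It also contains $0$ and $v$. Therefore

$$\tfrac12\le R\le\tfrac12+\tfrac\epsilon8,\qquad(2-\epsilon)R\le1-\tfrac\epsilon4.$$

**Step 3: Each query distinguishes few instances.** By (F2) and a union bound, there is a set $\mathcal V$ of $\lfloor e^{\sqrt d/4}\rfloor$ unit vectors with $|\langle v,v'\rangle|\le d^{-1/4}$ for all distinct $v,v'\in\mathcal V$. Our family consists of the instances with $v\in\mathcal V$.

Let $\phi_v(x)=\phi(\langle v,x\rangle)-3/4$, so that $\|\phi_v\|_2\le1$. This function has no Hermite component of degree at most $k$. By (F1),

$$|\mathbb E\,\phi_v(X)\phi_{v'}(X)|\le d^{-k/4}\qquad(v\ne v').$$

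Define a reference law in which the interval equals $I$ with probability $3/4$ and $\mathbb R$ otherwise, independently of $X$. For a query $Q$, put $\Delta(x)=Q(x,I)-Q(x,\mathbb R)$, so that $\|\Delta\|_2\le2$. The expectations of $Q$ under instance $v$ and under the reference law differ by $\mathbb E\,\Delta(X)\phi_v(X)$.

Suppose this difference exceeds $\tau=3d^{-k/8}$ in absolute value for $n_1$ vectors $v$. Summing with signs and applying Cauchy–Schwarz gives

$$n_1^2\tau^2\le4\big(n_1+n_1^2d^{-k/4}\big).$$

Hence $n_1\le d^{k/4}$.

**Step 4: Each output solves few instances.** If $\|g-v\|\le1-\epsilon/4$, then $g\ne0$ and $\langle g/\|g\|,v\rangle\ge\sqrt\epsilon/2$. Suppose this holds for $n_2$ vectors in $\mathcal V$. Bounding the norm of their sum gives

$$n_2^2\,\epsilon/4\le n_2+n_2^2d^{-1/4}.$$

Since $d^{-1/4}\le\epsilon/8$, we get $n_2\le8/\epsilon$.

**Step 5: Combine the counts.** Consider an algorithm that makes at most $e^{\sqrt d/8}$ queries, each with tolerance at least $\tau$. Let the oracle return the reference expectation whenever this is a valid answer, and the true expectation otherwise.

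Fix the algorithm's random choices. By Step 3, on all but $e^{\sqrt d/8}d^{k/4}$ instances it receives only reference answers, and so returns the same vector $g$. By Steps 2 and 4, this vector succeeds on at most $8/\epsilon$ instances. The success probability for a uniform $v\in\mathcal V$ is therefore at most

$$\frac{e^{\sqrt d/8}d^{k/4}+8/\epsilon}{\lfloor e^{\sqrt d/4}\rfloor}<\frac23,$$

because $k\le d^{1/4}$ and $d$ is large. The same bound holds after averaging over the random choices. So on some instance the algorithm succeeds with probability less than $2/3$. ∎
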